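# MONOTONICITY OF THE LOCAL POLYNOMIAL DOUBLE-SMOOTHING ESTIMATOR OF A CONDITIONAL DISTRIBUTION FUNCTION WITH DEPENDENT AND LEFT-TRUNCATED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that the uncorrected local polynomial double-smoothing estimator is a distribution function, at a point where some of its weights are negative. The data are complete or left-truncated, are α-mixing faster than any power, and satisfy a no-clustering condition. A power of the conditional density is Lipschitz, and the bandwidths are deterministic. We require that smoothing the response move the estimator uniformly by only $O_P((nh_n)^{-1/2})$, where $h_n$ is the covariate bandwidth. Then the probability tends to zero for every response kernel with a finite third absolute moment. For a Student kernel with two degrees of freedom it can be made to tend to one, if the response has a locally bounded conditional moment of order above twelve. Twelve is sharp: under a Pareto-type tail of index $\kappa\in(1,12]$, no fixed kernel succeeds. For Pareto-type tails we also find the optimal exponent of the smoothing error, and the limiting probability of monotonicity at the critical bandwidth of a Student kernel.

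**Keywords** local polynomial double-smoother; monotonicity; heavy-tailed kernel; left-truncated data; α-mixing

**2000 Mathematics Subject Classification** 62G05; 62G20; 62G32; 62N02

## 1 Introduction

An estimate of a conditional distribution function is often inverted to obtain quantiles and prediction intervals, or used to draw bootstrap samples. For these purposes it should itself be a distribution function.

For complete data, [16] studied the local linear double-smoothing estimator, which smooths both the covariate and the response, and [15] treated local polynomials for time series. Such estimators have negative weights at the boundary of the design, and also in its interior when the degree is at least two. They therefore need not be monotone, and the usual remedy is to change them. [6,1] used reweighted Nadaraya–Watson estimators, [7] deleted the negative weights, [2] used rearrangement, and [3] removed the negative part of the derivative. [14] showed that isotonic projection is asymptotically negligible on compact sets where the slope of the target is bounded away from zero. [3] also noted that the derivative of the uncorrected estimator is eventually positive at each point where the true density is positive. None of this decides whether the uncorrected estimator is monotone on the whole line.

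For dependent and left-truncated data, [10] proved asymptotic normality of the local polynomial single-smoothing estimator. [8] did the same for the local polynomial double-smoothing (LPDS) estimator with a compactly supported response kernel. Following [15], they motivated the second smoothing partly by the observation that it makes the estimator look more like a distribution function.

In this paper we ask when the second smoothing actually makes it one, and at what cost in accuracy. We know of no earlier result on this question. Put $m=nh_n$. Under the conditions of Section 3, the answers are as follows.

1. If the cost is to be $O_P(m^{-1/2})$, every kernel with a finite third absolute moment fails with probability tending to one. This covers all kernels allowed in [8], and the Gaussian and logistic kernels.
2. If the response has all conditional moments, Student kernels with $\nu\in(1,3)$ degrees of freedom succeed at cost $o_P(m^{-1/2})$.
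3. For a Pareto-type response tail of index $\kappa>1+\nu$, the limiting probability of monotonicity under a Student kernel is an explicit Fréchet distribution function of the rescaled bandwidth.
4. For a Pareto-type tail of index $\kappa>1$, we find the optimal exponent of the cost over all kernels. A fixed kernel can succeed at cost $O_P(m^{-1/2})$ if and only if $\kappa>12$. If the shape of the kernel may change with $n$, the threshold is four.

The number twelve has a simple informal explanation. With response bandwidth $b$, an isolated observation of negative weight makes a dip of depth $1/(mb)$ in the estimated density. Only the tails of the other kernels can fill it, and at distance $y$ they supply about $b^\nu y^{-1-\nu}$. The largest local observation is of order $m^{1/\kappa}$, so for $\nu=2$ we need $b\gg m^{1/\kappa-1/3}$. Accuracy needs $b\ll m^{-1/4}$, and $1/3-1/4=1/12$. Related ideas occur in density estimation: [4] studied the interplay between the tails of the kernel and of the data, and [5] studied the negativity of higher-order kernel estimators.

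Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives two examples, and Section 5 contains the proofs.

## 2 Estimator

### 2.1 Background for the left-truncation model

Let $X$ be a real covariate, $Y$ a response, and $T$ a truncation variable independent of $(X,Y)$. A triple is recorded only when $Y\ge T$. We write $\mathbb P,\mathbb E$ for the law before truncation and $P,E$ for the law of the recorded data, and assume $\theta=\mathbb P(Y\ge T)>0$. The recorded sequence $(X_i,Y_i,T_i)$, $i\ge1$, is stationary. Its mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $j$, all events $A$ determined by the indices $i\le j$, and all events $B$ determined by the indices $i\ge j+k$.

Let $F$ and $G$ be the continuous distribution functions of $Y$ and $T$, with lower endpoints $a_F,a_G$ and upper endpoints $b_F,b_G$. Let $f_X$, $f(y|s)$ and $F(y|s)$ be the density of $X$ and the conditional density and distribution function of $Y$, all under $\mathbb P$. As in [13], a recorded pair has density
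$$f^*(s,y)=\theta^{-1}G(y)f_X(s)f(y|s).\tag{2.1}$$
The estimator of $G$ due to [12] is
$$G_n(t)=\prod_{i:T_i>t}\Big(1-\frac1{nC_n(T_i)}\Big),\qquad C_n(t)=\frac1n\sum_{i=1}^nI(T_i\le t\le Y_i).$$
Complete data are included by setting $\theta=1$ and $G_n=G\equiv1$.

### 2.2 Estimator

Fix a point $x$, a degree $p$, a kernel $K$ and deterministic bandwidths $h_n,b_n>0$. Set $m=nh_n$, $U_i=(X_i-x)/h_n$, $\mathbf r(u)=(1,u,\dots,u^p)^{\mathrm T}$ and $e_1=\mathbf r(0)$. Define
$$\mathbf S_n=\frac\theta m\sum_{i=1}^n\frac{\mathbf r(U_i)\mathbf r(U_i)^{\mathrm T}K(U_i)}{G_n(Y_i)},\qquad W_i=\frac\theta m\,e_1^{\mathrm T}\mathbf S_n^{-1}\mathbf r(U_i)\frac{K(U_i)}{G_n(Y_i)}.$$
The weights do not depend on $\theta$, and they sum to one. Let $\Lambda$ be a probability density with distribution function $\widetilde\Lambda$. The single-smoothing estimator of [10] and the LPDS estimator of [8] are
$$\widehat F_S(y|x)=\sum_{i=1}^nW_iI(Y_i\le y),\qquad \widehat F_D(y|x)=\sum_{i=1}^nW_i\widetilde\Lambda\Big(\frac{y-Y_i}{b_n}\Big).\tag{2.2}$$
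Since $\widehat F_D(\cdot|x)$ is continuous with limits $0$ and $1$, it is a distribution function exactly on the event
$$\mathcal M_n=\{\widehat F_D(\cdot|x)\text{ is well defined and nondecreasing on }\mathbb R\}.$$
We measure the cost of the second smoothing by
$$D_n=\sup_{y\in\mathbb R}|\widehat F_D(y|x)-\widehat F_S(y|x)|.$$
Whenever $\widehat F_S$ has uniform error $O_P(m^{-1/2})$, the same is true of $\widehat F_D$ if and only if $D_n=O_P(m^{-1/2})$.

## 3 Assumptions and the Main Results

The letters $c,C$ denote positive constants whose values may vary, and "w.h.p." means with probability tending to one. We use the following conditions.

(A0) Either $a_G<a_F$ and $b_G<b_F$, or the data are complete.

(A1) $K$ is a symmetric Lipschitz density, positive on $(-1,1)$ and zero elsewhere. Also $h_n\asymp n^{-\eta}$ for some $0<\eta<1/3$.

(A2) $f_X$ is continuous and positive on a closed interval $\mathcal I\ni x$, bounded or not, and vanishes outside it.

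(A3) $(s,y)\mapsto f(y|s)^\eta$ is Lipschitz on $U(x)\times\mathbb R$, where $U(x)$ is a neighborhood of $x$ in $\mathcal I$.

(A4) $\alpha(k)=O(k^{-\gamma})$ for every $\gamma>0$.

(A5) For all $i\ne j$ and $t>0$, $P(|X_j-x|\le t\mid X_i,Y_i)\le Ct$ a.s. on $\{X_i\in U(x)\}$.

(A6) Either $p\ge2$, or $p=1$ and $x$ is an endpoint of $\mathcal I$.

We also use two tail conditions. The second implies the first after shrinking $U(x)$.

(T$_\kappa$) $\mathbb P(|Y|>y\mid X=s)\le Cy^{-\kappa}$ for all $y>0$ and $s\in U(x)$.

(P$_\kappa$) $|y|^{1+\kappa}f(y|s)\to c_\pm$ as $(s,y)\to(x,\pm\infty)$, where $c_+>0$ and $c_-\ge0$ are finite.

Let $\mathcal U$ be $[-1,1]$, $[0,1]$ or $[-1,0]$ according as $x$ is an interior point, the left endpoint or the right endpoint of $\mathcal I$. The equivalent kernel on $\mathcal U$ and its negative part are
$$K^*(u)=e_1^{\mathrm T}\Big(\int_{\mathcal U}\mathbf r\mathbf r^{\mathrm T}K\Big)^{-1}\mathbf r(u)K(u),\qquad K^*_-=\max(-K^*,0).$$

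**Remark 3.1** Under (A6), $K^*$ takes negative values, because $\int_{\mathcal U}u^2K^*=0$ when $p\ge2$, and $\int_{\mathcal U}|u|K^*=0$ at an endpoint. If (A6) fails, Lemma 5.3 shows that all weights are nonnegative w.h.p., so the question is trivial.

Condition (A3) holds in the normal, lognormal and Fréchet models of Section 4. It excludes densities that jump or that vanish to a low order. Condition (A4) is stronger than the mixing condition of [8], but includes geometric mixing. Condition (A5) holds for independent data. It also holds if, given all recorded covariates, the law of $Y_i$ depends only on $X_i$, and the pairs $(X_i,X_j)$ have uniformly bounded densities near $(x,x)$.

Let $Z$ have density $\Lambda$ and be independent of everything else. Put $\omega(b)=E\min(b^2Z^2,1)$. The first result needs no tail condition on the response.

**Theorem 3.1** *Suppose that* (A0)–(A6) *hold and $E|Z|^3<\infty$. If $b_n=O(m^{-1/4})$, and in particular if $D_n=O_P(m^{-1/2})$, then $P(\mathcal M_n)\to0$.*

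We say that $\Lambda$ is of *Student type with index* $\nu>0$ if it is symmetric, Lipschitz, positive, maximal at $0$, and $\Lambda(t)\sim c_\Lambda|t|^{-1-\nu}$ as $|t|\to\infty$, with $c_\Lambda>0$. As $b\to0$, $\omega(b)$ is then of order $b^\nu$, $b^2\log(1/b)$ or $b^2$ according as $\nu<2$, $\nu=2$ or $\nu>2$.

**Theorem 3.2** *Suppose that* (A0)–(A4) *and* (T$_\kappa$) *hold. Let $\Lambda$ be of Student type with index $\nu$, and let $b_n\asymp m^{-\beta}$ with*
$$0<\beta<\frac1{1+\nu}-\frac1\kappa.\tag{3.1}$$
*Then w.h.p. $\widehat F_D(\cdot|x)$ is a distribution function with an everywhere positive density, and $D_n=O_P(\omega(b_n))$.*

*If $\mathcal I$ is compact,* (A3) *and* (T$_\kappa$) *hold with $U(x)=\mathcal I$, and* (3.1) *holds with $(1-\eta)\kappa$ in place of $\kappa$, then both conclusions hold simultaneously for all $x\in\mathcal I$.*

**Remark 3.2** Suppose (T$_\kappa$) holds for every $\kappa$. Then $P(\mathcal M_n)\to1$ and $D_n=o_P(m^{-1/2})$ whenever $1/(2\min(\nu,2))<\beta<1/(1+\nu)$. This range is nonempty exactly when $1<\nu<3$. So the third moment in Theorem 3.1 cannot be replaced by a lower one.

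The next theorem locates the transition exactly.

**Theorem 3.3** *Suppose that* (A0)–(A6) *and* (P$_\kappa$) *hold. Let $\Lambda$ be of Student type with index $\nu<\kappa-1$. If $b_n\to0$ and $b_nm^{1/(1+\nu)-1/\kappa}\to\lambda\in[0,\infty]$, then*
$$P(\mathcal M_n)\to\exp(-A\lambda^{-\kappa}),\qquad A=\frac{(c_++c_-)f_X(x)}{\kappa\theta}\int_{\mathcal U}\Big(\frac{\theta\Lambda(0)K^*_-(u)}{c_\Lambda f_X(x)}\Big)^{\kappa/(1+\nu)}\mathrm du.\tag{3.2}$$
*The limit is read as $0$ when $\lambda=0$ and as $1$ when $\lambda=\infty$.*

We now optimize over all kernels, with no symmetry, smoothness or tail regularity required. For $\kappa>1$ put
$$\rho(\kappa)=\max_{0\le\nu\le2}\Big(\frac\nu{1+\nu}-\frac\nu\kappa\Big)=\begin{cases}(1-\kappa^{-1/2})^2,&1<\kappa\le9,\\[2pt] \dfrac23-\dfrac2\kappa,&\kappa\ge9.\end{cases}\tag{3.3}$$

**Theorem 3.4** *Suppose that* (A0)–(A6) *and* (P$_\kappa$) *hold with $\kappa>1$.*

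(i) *If $0<\rho<\rho(\kappa)$, a Student-type kernel with index $\min(\sqrt\kappa-1,2)$ and suitable $b_n$ give $P(\mathcal M_n)\to1$ and $D_n=O_P(m^{-\rho})$.*

(ii) *Let $\rho>\rho(\kappa)$, or let $\kappa>9$ and $\rho=\rho(\kappa)$. For every fixed density $\Lambda$ and every sequence $b_n$ with $D_n=O_P(m^{-\rho})$, we have $\liminf P(\mathcal M_n)=0$.*

(iii) *Allow the density $\Lambda$ to depend on $n$. If $0<\rho<\frac23(1-1/\kappa)$, one can achieve $P(\mathcal M_n)\to1$ and $D_n=O_P(m^{-\rho})$. If $\rho>\frac23(1-1/\kappa)$, then $D_n=O_P(m^{-\rho})$ implies $P(\mathcal M_n)\to0$.*

Since $\rho(\kappa)$ is strictly increasing and $\rho(12)=1/2$, Theorems 3.2 and 3.4 give the following.

**Corollary 3.1** *Under the conditions of Theorem* 3.4, *there exist a fixed kernel and bandwidths with $P(\mathcal M_n)\to1$ and $D_n=O_P(m^{-1/2})$ if and only if $\kappa>12$. For $\kappa>12$, the choice*
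$$\widetilde\Lambda(t)=\frac12\Big(1+\frac t{\sqrt{1+t^2}}\Big),\qquad b_n=m^{-\beta},\qquad\frac14<\beta<\frac13-\frac1\kappa,\tag{3.4}$$
*gives $P(\mathcal M_n)\to1$ and $D_n=o_P(m^{-1/2})$. This last statement needs only* (A0)–(A4) *and* (T$_\kappa$).

**Remark 3.3** With (3.4), $\widehat F_D$ inherits every $\sqrt m$-limit law of $\widehat F_S$. This includes the normal limit of [10], as stated in [8, Lemma 5.4], under the hypotheses given there. Moreover, the mean of $\widehat F_D(\cdot|x)$ is exactly the local polynomial regression estimate $\sum_iW_iY_i$.

The negative results concern the estimator (2.2) with deterministic kernels and bandwidths. They do not restrict nonlinear corrections such as those of [2,3,14].

## 4 Examples

Take $\mathcal I=[0,1]$, $p=1$, $K(u)=\frac34(1-u^2)I(|u|\le1)$ and $h_n=n^{-1/5}$. Assume (A0), (A2), (A4) and (A5). At $x=0$,
$$K^*(u)=\tfrac{12}{19}(8-15u)(1-u^2),$$
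which is negative on $(8/15,1)$. Below, $\mu$ and $\sigma>0$ are Lipschitz functions, and $\varepsilon$ is independent of $X$ under $\mathbb P$.

**Example 4.1** Let $\varepsilon$ be standard normal. Take $Y=a_F+\exp\{\mu(X)+\sigma(X)\varepsilon\}$ or, for complete data, $Y=\mu(X)+\sigma(X)\varepsilon$. Then (A3) and every (T$_\kappa$) hold on $[0,1]$. Let $b_n=n^{-1/4}=m^{-5/16}$. With an Epanechnikov, Gaussian or logistic response kernel, w.h.p. $\widehat F_D(\cdot|0)$ is not a distribution function. With the kernel in (3.4) and the same bandwidths, w.h.p. $\widehat F_D(\cdot|x)$ is a distribution function for all $x\in[0,1]$ at once, and $\sup_xD_n=o_P(n^{-2/5})$.

**Example 4.2** Let $Y=a_F+\sigma(X)\varepsilon$, where $\mathbb P(\varepsilon\le t)=\exp(-t^{-\kappa})$ for $t>0$ and $\kappa>3$. Then (A3) holds, and (P$_\kappa$) holds at $x=0$ with $c_+=\kappa\sigma(0)^\kappa$ and $c_-=0$. The kernel in (3.4) has $\nu=2$ and $\Lambda(0)=c_\Lambda=1/2$. For $b_n=\lambda m^{1/\kappa-1/3}$, Theorem 3.3 gives
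$$P(\mathcal M_n)\to\exp\Big\{-\Big(\frac{\sigma(0)}\lambda\Big)^\kappa\Big(\frac\theta{f_X(0)}\Big)^{\kappa/3-1}\int_{8/15}^1\Big[\tfrac{12}{19}(15u-8)(1-u^2)\Big]^{\kappa/3}\mathrm du\Big\}.$$
The truncation law enters only through $\theta$.

These statements are asymptotic. The range of bandwidths in (3.4) widens slowly, and we have not studied finite samples.

## 5 Proofs of the Main Results

Conditions (A0)–(A4) are assumed throughout. Write $h=h_n$ and $b=b_n$. The letter $s$ denotes a point of $\mathcal I\cap[x-h,x+h]$. Let $\zeta_n=bZ$, let $\Lambda_n$ be its density, and put $\omega_n=E\min(\zeta_n^2,1)$. Then $\widehat F_D$ has density
$$\widehat f(y)=\sum_iW_i\Lambda_n(y-Y_i).$$
In the lemmas, $\Lambda_n$ may be any sequence of densities. The *uniform case* means the setting of the second part of Theorem 3.2.

By (A0), $G(Y_i)\ge c$, and $G(Y_i)=1$ when $|Y_i|$ exceeds a fixed constant. By (A3) and $\int f(y|s)\mathrm dy=1$, the function $f(y|s)$ is bounded, and hence Lipschitz. Since $h^{1/\eta}\asymp1/n$, (A3) also gives, for every $\epsilon>0$,
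$$|f(y|s)-f(y|x)|\le\epsilon f(y|x)+C_\epsilon/n,\tag{5.1}$$
$$f(y-z|s)\le C\{f(y|s)+\min(|z|^{1/\eta},1)\}.\tag{5.2}$$
By (2.1), for bounded $k$ and $\psi$,
$$nE\frac{\theta k(U_1)\psi(Y_1)}{G(Y_1)}=m\int k(u)f_X(x+hu)\,\mathbb E[\psi(Y)\mid X=x+hu]\,\mathrm du.\tag{5.3}$$

**Lemma 5.1** (i) ([10]; see [8, Lemma 5.2]) *Under* (A0), *if $\alpha(k)=O(k^{-\gamma})$ for some $\gamma>3$, then $\sup_{y\ge a_F}|G_n(y)-G(y)|=O_P(n^{-1/2})$.*

(ii) ([11, Theorem 2.1]) *Let $\xi_i$ be stationary and centered, with $|\xi_i|\le B$ and mixing coefficients at most $\alpha(\cdot)$. Let $1\le q\le n$ be an integer, $\sigma_q^2=\max_{k\le q}E(\xi_1+\dots+\xi_k)^2$, and $t>4qB$. Then*
$$P\Big(\Big|\sum_{i=1}^n\xi_i\Big|>t\Big)\le4\exp\Big\{-\frac{t^2}{64n\sigma_q^2/q+8tqB/3}\Big\}+\frac{4n}q\alpha(q).$$

**Lemma 5.2** *Let $\mathcal G_n$ be a class of functions of $(X_1,Y_1)$ covered by at most $n^C$ brackets $[l,l']$ with $|l|,|l'|\le C$ and $E(l'-l)\le1/n$. For each $\delta>0$, w.h.p.*
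$$\Big|\sum_{i=1}^ng(X_i,Y_i)-nEg\Big|\le n^\delta\{1+(nEg^2)^{1/2}\}\quad\text{for all }g\in\mathcal G_n.$$

**Proof** We may take $\delta<1$. Apply Lemma 5.1(ii) to each centered bracket endpoint $l$, with $q=\lceil n^{\delta/4}\rceil$ and $t=n^{\delta/2}\{1+(nEl^2)^{1/2}\}$. Since $\sigma_q^2\le q^2El^2$, the bound is at most $4\exp(-cn^{\delta/4})+4n\alpha(q)$. This is smaller than any power of $n$, so a union bound applies. If $l\le g\le l'$, then $nEl^2$ and $nEl'^2$ are at most $2nEg^2+C$, and $nEl$ and $nEl'$ are within $1$ of $nEg$. The claim follows. □

We apply this lemma to products, differences and absolute values of boundedly many bounded factors of three kinds:

- a single function, which may depend on $n$;
- a family that is $n^C$-Lipschitz in a parameter ranging over an interval of length at most $n^C$;
- the families $t\mapsto I(t\le y)$ and $t\mapsto P(t+\zeta_n\le y)$, $y\in\mathbb R$.

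A grid gives brackets for the second kind. The third kind is monotone in $y$ with continuous expectation, so quantiles give brackets. The operations above preserve polynomial bracketing. In the uniform case, $x$ is one more Lipschitz parameter.

**Lemma 5.3** *Put $\overline{\mathbf S}_n=\int\mathbf r(u)\mathbf r(u)^{\mathrm T}K(u)f_X(x+hu)\mathrm du$ and $K_n^*=e_1^{\mathrm T}\overline{\mathbf S}_n^{-1}\mathbf rK$. Then $\|\overline{\mathbf S}_n^{-1}\|\le C$, $\int K_n^*(u)f_X(x+hu)\mathrm du=1$, and, uniformly in $i$,*
$$W_i=\frac\theta{mG(Y_i)}\{K_n^*(U_i)+o_P(1)K(U_i)\}.\tag{5.4}$$
*W.h.p. $\|\mathbf S_n^{-1}\|\le C$, $|W_i|\le CK(U_i)/m$ and $\sum_i|W_i|\le C$. For deterministic functions $0\le\psi_n\le2$,*
$$\sum_i|W_i|\psi_n(Y_i)\le C\sup_s\mathbb E[\psi_n(Y)\mid X=s]+o_P(1).\tag{5.5}$$
*In the uniform case these statements are uniform in $x$. For fixed $x$, $K_n^*=K^*/f_X(x)+o(1)K$ on $\mathcal U$.*

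**Proof** For large $n$, $f_X(x+hu)\ge c$ on $[0,1]$ or on $[-1,0]$. So the eigenvalues of $\overline{\mathbf S}_n$ are bounded below. The integral identity is $e_1^{\mathrm T}\overline{\mathbf S}_n^{-1}\overline{\mathbf S}_ne_1=1$. Lemma 5.1(i) gives
$$\max_i|G(Y_i)/G_n(Y_i)-1|=O_P(n^{-1/2}).$$
With (5.3) and Lemma 5.2, this gives $\mathbf S_n-\overline{\mathbf S}_n=o_P(1)$, and hence (5.4) and the bounds on $\mathbf S_n^{-1}$ and $W_i$. The bounds on the sums follow from Lemma 5.2 applied to $K(U_i)$ and $K(U_i)\psi_n(Y_i)$. The last statement follows from (A2). □

**Lemma 5.4** (i) *W.h.p. $D_n\ge c\,\omega_n$.*

(ii) *If $\Lambda_n$ is symmetric and $\omega_n\ge cm^{-\rho}$ for some $\rho<2/3$, then $D_n=O_P(\omega_n)$. In the uniform case this holds uniformly in $x$.*

**Proof** (i) We adapt the classical truncation inequality for characteristic functions. Let $\varphi_n(t)=\sum_jW_je^{\mathrm itY_j}$. For $|t|\le t_0$,
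$$|\varphi_n(t)-1|\le\sum_j|W_j|\min(2,t_0|Y_j|).$$
By (5.5) and Scheffé's lemma, this is at most $1/2$ w.h.p. if $t_0>0$ is small enough.

Let $\phi(y)=\sum_jW_je^{-(y-Y_j)^2/2}$, so that $\int|\phi'|\le2\sum_j|W_j|\le C$ w.h.p. Let $\Phi$ be the standard normal distribution function. Integration by parts and the identity $e^{-z^2/2}=\int e^{\mathrm itz}\mathrm d\Phi(t)$ give, w.h.p.,
$$CD_n\ge\int\phi\,\mathrm d(\widehat F_S-\widehat F_D)=\int E(1-\cos t\zeta_n)\,|\varphi_n(t)|^2\mathrm d\Phi(t)\ge cE\Big(1-\frac{\sin t_0\zeta_n}{t_0\zeta_n}\Big)\ge c\,\omega_n.$$

(ii) Put $d_y(t)=P(t+\zeta_n\le y)-I(t\le y)$. By symmetry and the Lipschitz property of $f$,
$$|\mathbb E[d_y(Y)\mid X=s]|=\tfrac12\big|E\{F(y+\zeta_n|s)+F(y-\zeta_n|s)-2F(y|s)\}\big|\le C\omega_n.$$
Also $|d_y(t)|\le P(|\zeta_n|\ge|y-t|)\le1$, so
$$\mathbb E[d_y(Y)^2\mid X=s]\le\mathbb E[|d_y(Y)|\mid X=s]\le CE\min(|\zeta_n|,1)\le C\omega_n^{1/2}.$$
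Now
$$\widehat F_D(y|x)-\widehat F_S(y|x)=e_1^{\mathrm T}\mathbf S_n^{-1}\,\frac\theta m\sum_i\frac{\mathbf r(U_i)K(U_i)d_y(Y_i)}{G_n(Y_i)}.$$
With $G$ in place of $G_n$, the normalized sum has mean $O(\omega_n)$ by (5.3). By Lemma 5.2, w.h.p. it deviates from its mean by at most $Cn^\delta(m^{-1}+m^{-1/2}\omega_n^{1/4})$ for all $y$. This is $o(\omega_n)$ for small $\delta$, because $\rho<2/3$.

In the same way, $\sup_ym^{-1}\sum_iK(U_i)|d_y(Y_i)|=O_P(\omega_n^{1/2})$. So replacing $G$ by $G_n$ costs $O_P(n^{-1/2}\omega_n^{1/2})=o_P(\omega_n)$. □

The next lemma controls the relative error of the density on the whole line.

**Lemma 5.5** *Assume* (T$_\kappa$). *Let $b\le1$ and $v=v_n\to\infty$. Suppose that $\Lambda_n$ is positive and, for some $\delta>0$ and all large $n$,*

(a) *$b\Lambda_n$ is bounded by $C$ and is $n^C$-Lipschitz;*

(b) *$mb\Lambda_n(z)\ge n^\delta$ for $|z|\le2v\log n$;*

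(c) *$\Lambda_n(y-t)/\Lambda_n(y)\to1$ uniformly over $|y|\ge v\log n$ and $|t|\le v$.*

*Put*
$$g_n(y)=\int_{-v}^v\Lambda_n(y-t)f(t|x)\mathrm dt,\qquad\widehat g_n(y)=\sum_iW_iI(|Y_i|\le v)\Lambda_n(y-Y_i).$$
*Then $\sup_{y\in\mathbb R}|\widehat g_n(y)/g_n(y)-1|=o_P(1)$. In the uniform case this holds uniformly in $x$.*

**Proof** By (5.5), $\sum_i|W_i|I(|Y_i|>v)=o_P(1)$. Recall that $\sum_iW_i=1$ and $\sum_i|W_i|=O_P(1)$. So (c) shows that $\widehat g_n(y)$ and $g_n(y)$ both equal $(1+o_P(1))\Lambda_n(y)$, uniformly over $|y|\ge v\log n$.

Now let $|y|\le v\log n$. This interval has length at most $n$, by (b) and $\int\Lambda_n=1$. By (b), $N(y):=mbg_n(y)\ge n^\delta/2$, and in particular $ng_n(y)\to\infty$. Put $\psi_y(t)=b\Lambda_n(y-t)I(|t|\le v)$. Then (5.1) gives, uniformly,
$$m\,\mathbb E[\psi_y(Y)\mid X=s]=(1+o(1))N(y).$$
Also $\psi_y^2\le C\psi_y$. For $k(u)=u^jK(u)$ with $0\le j\le p$, (5.3) and Lemma 5.2 therefore give, w.h.p. and uniformly in $y$,
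$$\sum_i\frac{\theta k(U_i)\psi_y(Y_i)}{G(Y_i)}=N(y)\Big\{\int k(u)f_X(x+hu)\mathrm du+o(1)\Big\}+O\big(n^{\delta/4}N(y)^{1/2}\big).$$
The last term is $o(N(y))$. The function $K_n^*$ is a combination of these $k$ with bounded coefficients. Hence Lemma 5.3 yields $mb\,\widehat g_n(y)=(1+o_P(1))N(y)$. □

For a Student-type kernel and $b\to0$, we have $\Lambda_n(z)\asymp b^\nu(b+|z|)^{-1-\nu}$. Conditions (a)–(c) then hold whenever
$$m(b/v)^{1+\nu}\ge n^{\delta'}\quad\text{for some }\delta'>0.\tag{5.6}$$

We turn to rare observations. Part (i) below uses the blocking argument of [9].

**Lemma 5.6** *Assume* (A5).

(i) *Let $B_n\subset[x-h,x+h]\times\mathbb R$ be Borel sets with $nP((X_1,Y_1)\in B_n)\to\mu<\infty$ along a subsequence. Along it, the probability that none of the $n$ observations lies in $B_n$ tends to $e^{-\mu}$.*

(ii) *Take at most $n^C$ intervals $I_k$ and measurable functions $\pi_k:\mathbb R\to[0,1]$. Put $a_k=nP(|U_1|\le1,Y_1\in I_k)$, $a_k'=nE[I(|U_1|\le1)\pi_k(Y_1)]$ and*
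$$Q_n=\sum_k\sum_{i\ne j}I(|U_i|\le1,Y_i\in I_k)\,I(|U_j|\le1)\,\pi_k(Y_j).$$
*Then $EQ_n\le Ch^{1/2}\sum_ka_k+\sum_ka_ka_k'+o(1)$.*

**Proof** Let $q=\lceil h^{-1/2}\rceil$. By (A4), $\alpha(q)$ is smaller than any power of $n$.

(i) Write $\pi=P((X_1,Y_1)\in B_n)$ and fix an integer $k$. Take $k$ blocks of $n'=\lfloor n/k\rfloor-q$ consecutive indices, separated by gaps of length $q$. The omitted indices meet $B_n$ with probability $O(kq\pi)=o(1)$. Use Bonferroni's inequalities, with (A5) at lags below $q$ and mixing at the other lags. A given block meets $B_n$ with probability
$$n'\pi+O\{n'qh\pi+n'^2\pi^2+n^2\alpha(q)\}=\mu/k+O(k^{-2})+o(1).$$
By mixing, no block meets $B_n$ with probability $\{1-\mu/k+O(k^{-2})+o(1)\}^k+O(k\alpha(q))$. Let $n\to\infty$ and then $k\to\infty$.

(ii) By (A5), the terms with $|i-j|<q$ contribute at most $Cqh\sum_ka_k$. In each other term, the factors indexed by $i$ and by $j$ lie in $[0,1]$, so their covariance is at most $4\alpha(q)$. Summing proves the claim. □

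**Lemma 5.7** *Assume* (A5) *and* (A6). *Let $\ell=\ell_n\ge1/n$ satisfy $P(|\zeta_n|\le\ell)\ge1/2$. Let $J=J_n$ be intervals with $\ell=o(|J|)$ and $|J|\le n^C$, and let $J'$ be the concentric interval of twice the length. Suppose that, for constants $L,L'>0$ and all large $n$,*
$$L\le m|J|f(y|s)\le L'\quad\text{for all }y\in J\text{ and all }s.$$
*Suppose also that, along a subsequence,*
$$R_n:=\frac{m\ell}{|J|}\sup_s\mathbb P(Y+\zeta_n\in J'\mid X=s)\to0.$$
*Then $\limsup P(\mathcal M_n)\le e^{-c_0L}$ along that subsequence. The constant $c_0>0$ does not depend on $L$, $L'$, $J$ or $\zeta_n$.*

**Proof** By (A6), the set $\mathcal N=\{u\in\mathcal U:K^*(u)<-\epsilon_0\}$ has positive measure for some $\epsilon_0>0$. Call $i$ *marked* if $U_i\in\mathcal N$ and $Y_i\in J$. By (2.1), the expected number of marked indices is bounded, and it is at least $c_0L$. Apply Lemma 5.6(i) along subsequences where this number converges. The probability that no index is marked then has upper limit at most $e^{-c_0L}$.

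By Lemma 5.3, w.h.p.
$$W_i\le-c/m\ \text{ for all marked }i,\qquad|W_j|\le CI(|U_j|\le1)/m\ \text{ for all }j.\tag{5.7}$$
Partition $J$ into intervals $I_k$ with lengths in $[\ell,2\ell]$. Let $I_k'\subset J'$ be the closed $\ell$-neighborhood of $I_k$, and put $\pi_k(t)=P(t+\zeta_n\in I_k')$. The mass that $\widehat F_D$ gives to $I_k'$ is $\sum_jW_j\pi_k(Y_j)$, which is nonnegative on $\mathcal M_n$.

If $i$ is marked and $Y_i\in I_k$, then $\pi_k(Y_i)\ge1/2$. So $\mathcal M_n$ and (5.7) force $\sum_{j\ne i}I(|U_j|\le1)\pi_k(Y_j)\ge c$, and hence $Q_n\ge c$.

On the other hand, $a_k\le C\ell/|J|$ and $\sum_ka_k\le C$. The sets $I_k'$ have bounded overlap, so
$$\sum_ka_k'\le Cm\sup_s\mathbb P(Y+\zeta_n\in J'\mid X=s).$$
Lemma 5.6(ii) gives $EQ_n\le CR_n+o(1)\to0$. Markov's inequality finishes the proof. □

For a fixed kernel we always take $\ell=ab+1/n$, where $a>0$ satisfies $P(|Z|\le a)\ge1/2$.

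**Lemma 5.8** *Assume* (A5), (A6) *and* (P$_\kappa$). *Let $\ell\to0$ satisfy $\ell\ge1/n$ and $P(|\zeta_n|\le\ell)\ge1/2$. Fix $\epsilon>0$ and put $\tau=\epsilon m^{1/\kappa}$. If*
$$m\ell\,\tau^{-1}P(\zeta_n>\tau)\to0\tag{5.8}$$
*along a subsequence, then $\limsup P(\mathcal M_n)\le\exp(-c_1\epsilon^{-\kappa})$ along it, where $c_1>0$ does not depend on $\epsilon$. For a fixed kernel,* (5.8) *is equivalent to*
$$mP(Z>t_n)/t_n\to0,\qquad t_n=\epsilon m^{1/\kappa}/b.\tag{5.9}$$

**Proof** Use Lemma 5.7 with $J=[4\tau,8\tau]$, so that $J'=[2\tau,10\tau]$. By (P$_\kappa$), we may take $L=c\epsilon^{-\kappa}$, and
$$\mathbb P(Y+\zeta_n\in J'\mid X=s)\le C\tau^{-\kappa}+P(\zeta_n>\tau).$$
So (5.8) gives $R_n\to0$. The equivalence holds because $m/(n\tau)\to0$. □

**Proof of Theorem 3.1** We have $\omega(b)\ge\min(b^2,1)\omega(1)$. So by Lemma 5.4(i), $D_n=O_P(m^{-1/2})$ implies $b=O(m^{-1/4})$. Assume the latter.

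Since $\eta<1/3$, we can choose $\chi$ with $3/4<\chi<1/(1+\eta)$. The density $f(\cdot|x)$ is continuous and has infimum zero. So for large $n$ there is $y_n$ with $f(y_n|x)=m^{-\chi}$. Fix $L>0$ and put $J=[y_n,y_n+2Lm^{\chi-1}]$.

Both $|J|$ and $h$ are $o(m^{-\chi\eta})$. Hence (A3) gives $f(y|s)=(1+o(1))m^{-\chi}$, uniformly over $y\in J'$ and $s$. Thus $m|J|f(y|s)\to2L$. Also $\ell=O(m^{-1/4})=o(|J|)$.

Since $1/\eta>3$, the variable $b^{-3}\min(|bZ|^{1/\eta},1)$ tends to zero and is bounded by $|Z|^3$. By (5.2) and dominated convergence, the density of $Y+bZ$ given $X=s$ is at most $Cm^{-\chi}+o(b^3)$ on $J'$. Therefore
$$R_n\le Cm^{3/4}\{m^{-\chi}+o(m^{-3/4})\}\to0.$$
Lemma 5.7 gives $\limsup P(\mathcal M_n)\le e^{-c_0L}$, and $L$ is arbitrary. □

**Proof of Theorem 3.2** Take $v=m^{1/\kappa}\log n$. The probability that some $i$ has $|U_i|\le1$ and $|Y_i|>v$ is at most $Cmv^{-\kappa}\to0$. So $\widehat f=\widehat g_n$ w.h.p. Condition (3.1) implies (5.6), and Lemma 5.5 shows that w.h.p. $\widehat f\ge g_n/2>0$ on $\mathbb R$.

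Further, $\omega_n\ge cm^{-\beta\min(\nu,2)}$, and $\beta\min(\nu,2)<\min(\nu,2)/(1+\nu)\le2/3$. So Lemma 5.4(ii) gives $D_n=O_P(\omega(b))$.

In the uniform case take $v=n^{1/\kappa}\log n$. Then $\max_{i\le n}|Y_i|\le v$ w.h.p., and the modified (3.1) again implies (5.6). Apply the uniform versions of the same lemmas. □

**Proof of Theorem 3.3** If $\lambda=0$, then $mP(Z>t_n)/t_n\le Cmt_n^{-1-\nu}\to0$ for every $\epsilon$. Lemma 5.8 gives $P(\mathcal M_n)\to0$.

Let $\lambda\in(0,\infty]$. Put $v=m^{1/\kappa}n^{-\delta}$ and $w=m^{1/\kappa}\log n$, with $\delta>0$ small. Then (5.6) holds, so Lemma 5.5 applies. Integrating over a fixed interval of positive probability, and using (c), we obtain respectively
$$g_n(y)\ge cb^\nu(1+|y|)^{-1-\nu}\ \text{ for all }y,\qquad g_n(y)\sim c_\Lambda b^\nu|y|^{-1-\nu}\ \text{ uniformly for }|y|\ge v\log n.\tag{5.10}$$

*Step 1. The outliers are isolated.* Call $j$ an *outlier* if $|U_j|\le1$ and $|Y_j|>v$. The expected number of outliers is $O(n^{\kappa\delta})$. So w.h.p. there are at most $n^{2\kappa\delta}$ of them, and all satisfy $|Y_j|\le w$.

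Partition $\{v<|t|\le w\}$ into $O(w)$ intervals $I_k$ of length at most one. Let $\pi_k$ be the indicator of the closed $1$-neighborhood of $I_k$. By (P$_\kappa$), $\sum_ka_k\le Cn^{\kappa\delta}$ and $a_k'\le Cn^{\kappa\delta}/v$. Lemma 5.6(ii) gives
$$EQ_n\le Ch^{1/2}n^{\kappa\delta}+Cn^{2\kappa\delta}/v+o(1)\to0$$
for small $\delta$. So w.h.p. the responses of distinct outliers are more than one apart.

*Step 2. Distant outliers are negligible.* If $|Y_j|\le w$ and $|y-Y_j|\ge1/2$, then $1+|y|\le Cw|y-Y_j|$. By (5.10), w.h.p. all such outliers together contribute at most
$$Cn^{2\kappa\delta}m^{-1}w^{1+\nu}g_n(y)$$
in absolute value to $\widehat f(y)$. This is $o(g_n(y))$ for small $\delta$, because $1+\nu<\kappa$. Hence, uniformly in $y$,
$$\widehat f(y)=(1+o_P(1))g_n(y)+W_j\Lambda_n(y-Y_j).\tag{5.11}$$
Here $j$ is the unique outlier with $|y-Y_j|<1/2$, and the last term is absent if there is none.

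*Step 3. The sign near an outlier.* If $|Y_j|\le2v\log n$, then $mbg_n(y)\to\infty$ by (5.6) and (5.10). Since the last term of (5.11) is $O_P(1/(mb))$, w.h.p. $\widehat f$ is positive near all such outliers.

For the other outliers, $G(Y_j)=1$. Put
$$z_n=b\Big(\frac{c_\Lambda f_X(x)m}{\theta\Lambda(0)}\Big)^{1/(1+\nu)},$$
so that $z_n\ge cm^{1/\kappa}$. Lemma 5.3, (5.10) and (5.11) give, uniformly over these $j$ and $|y-Y_j|<1/2$,
$$\frac{mbf_X(x)}{\theta\Lambda(0)}\widehat f(y)=(1+o_P(1))\Big(\frac{z_n}{|Y_j|}\Big)^{1+\nu}+\{K^*(U_j)+o_P(1)\}\frac{\Lambda((y-Y_j)/b)}{\Lambda(0)}.\tag{5.12}$$
For $\epsilon>0$ define
$$B_n^\pm=\{(x+hu,t):u\in\mathcal U,\ (z_n/|t|)^{1+\nu}<K^*_-(u)\pm\epsilon\}.$$
Points of these sets have $|t|\ge cz_n>2v\log n$. Outside an event of vanishing probability, (5.12) has two consequences. If an observation $j$ lies in $B_n^-$, then $\widehat f(Y_j)<0$, and $\mathcal M_n$ fails because $\widehat f$ is continuous. If no observation lies in $B_n^+$, then $\widehat f>0$ on $\mathbb R$.

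*Step 4. The limit.* By (2.1) and (P$_\kappa$),
$$nP((X_1,Y_1)\in B_n^\pm)=(1+o(1))\frac{(c_++c_-)f_X(x)\,m}{\kappa\theta z_n^\kappa}\int_{\mathcal U}(K^*_-(u)\pm\epsilon)_+^{\kappa/(1+\nu)}\mathrm du.$$
These quantities converge to finite limits $\mu_\epsilon^\pm$, and $\mu_\epsilon^\pm\to A\lambda^{-\kappa}$ as $\epsilon\to0$. Lemma 5.6(i) gives
$$e^{-\mu_\epsilon^+}\le\liminf P(\mathcal M_n)\le\limsup P(\mathcal M_n)\le e^{-\mu_\epsilon^-}.$$
Letting $\epsilon\to0$ proves (3.2). □

**Proof of Theorem 3.4** (i) The maximum in (3.3) is attained at $\nu=\min(\sqrt\kappa-1,2)$. Apply Theorem 3.2 with $\rho<\nu\beta<\rho(\kappa)$.

(ii) Suppose instead that $\liminf P(\mathcal M_n)>0$. By Lemma 5.4(i),
$$\omega(b_n)\le Cm^{-\rho},\tag{5.13}$$
and so $b_n\to0$. Fix $\epsilon$ with $\exp(-c_1\epsilon^{-\kappa})<\liminf P(\mathcal M_n)$. By Lemma 5.8, (5.9) fails along every subsequence. Since $P(Z>t)/t$ is nonincreasing, for all large $n$ we get
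$$P(Z>t)\ge ct/m\quad\text{for }0<t\le t_n=\epsilon m^{1/\kappa}/b_n.\tag{5.14}$$
By (5.13), a heavier kernel tail forces a smaller bandwidth. By (5.14), a smaller bandwidth forces a heavier tail. We iterate these two implications.

*Step 1. The iteration.* Let (H$_\nu$) be the statement that, for some $c>0$, $\omega(r)\ge cr^\nu$ for all $0<r\le1$. Then (H$_2$) is true. Since $\omega(0+)=0$, (H$_\nu$) is false for $\nu\le0$.

Assume (H$_\nu$) with $\nu>0$. By (5.13), $t_n\ge cm^{1/\kappa+\rho/\nu}$. As $m\asymp n^{1-\eta}$, for each large $t$ we can choose $n$ with $t\le t_n$ and $m^{1/\kappa+\rho/\nu}\le Ct$. Then (5.14) gives
$$\omega(1/t)\ge P(Z>t)\ge ct^{-\Psi(\nu)},\qquad\Psi(\nu)=\frac{\kappa\nu}{\nu+\kappa\rho}-1.\tag{5.15}$$
So (H$_\nu$) implies (H$_{\Psi(\nu)}$). Moreover,
$$\Psi(\nu)<\nu\iff\frac\nu{1+\nu}-\frac\nu\kappa<\rho.\tag{5.16}$$

Suppose (H$_{\nu_0}$) holds and the inequalities in (5.16) hold on $[0,\nu_0]$. By compactness, $\nu-\Psi(\nu)$ is bounded away from zero there. Finitely many iterations then give (H$_\nu$) with $\nu\le0$, a contradiction. Taking $\nu_0=2$ settles the case $\rho>\rho(\kappa)$.

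*Step 2. The critical case.* Let $\kappa>9$ and $\rho=2/3-2/\kappa$. The inequalities in (5.16) now hold on $[0,2)$. So it suffices to prove (H$_{2-\delta}$) for some $\delta>0$.

Put $H(t)=t^2\omega(1/t)=E\min(Z^2,t^2)$, which is nondecreasing. Since $\Psi(2)=2$, (5.15) gives $P(Z>t)\ge ct^{-2}$ for large $t$. Hence $H(t)\to\infty$. Put $\xi=2/(3\rho)$. Then $1<\xi<3/2$, because $\kappa>9$. We claim that there is $c_2>0$ such that, for all large $t$,
$$H(t^\xi B^{1/2})\ge c_2B^{3/2}\quad\text{whenever }1\le B\le H(t).\tag{5.17}$$

To prove this, choose $n$ with $Mt^{2/\rho}\le m\le CMt^{2/\rho}$, where $M$ is a large fixed constant. By (H$_2$) and (5.13), $1/b_n\ge cm^{\rho/2}\ge t$. Therefore
$$b_n^2B\le b_n^2H(1/b_n)=\omega(b_n)\le Cm^{-\rho}.$$
Since $1/\kappa+\rho/2=1/3$, it follows that $t_n\ge cm^{1/3}B^{1/2}\ge t^\xi B^{1/2}=:t'$. By (5.14),
$$H(t')\ge t'^2P(Z>t')\ge ct'^3/m\ge c_2B^{3/2},$$
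which is (5.17).

Choose $B_0\ge1$ with $c_2B_0^{1/2}\ge1$. Next choose $t_0>1$ so large that (5.17) holds for $t\ge t_0$, that $H(t_0)\ge2B_0$, and that $B_0\le t_0^{3/2-\xi}$. Finally choose $0<\delta\le3/2-\xi$ with $t_0^{3\delta/2}\le2$. Then
$$H(t)\ge B_0t^\delta\tag{5.18}$$
holds on $[t_0,t_0^{3/2}]$.

If (5.18) holds at some $t\ge t_0$, apply (5.17) with $B=B_0t^\delta$. Since $t^\xi B^{1/2}\le t^{3/2}$, we obtain
$$H(t^{3/2})\ge c_2B_0^{3/2}t^{3\delta/2}\ge B_0(t^{3/2})^\delta.$$
By induction, (5.18) holds for all $t\ge t_0$. This gives (H$_{2-\delta}$) and the required contradiction.

(iii) Let $0<\rho<\frac23(1-1/\kappa)$. Put $b=m^{-\rho/2}$ and $v=m^{1/\kappa}\log n$. With $\Lambda_0$ the Student density with three degrees of freedom, take
$$\Lambda_n(z)=(1-b^2)\,b^{-1}\Lambda_0(z/b)+b^2\,v^{-1}\Lambda_0(z/v).$$
Then $\omega_n\asymp b^2$, and Lemma 5.4(ii) gives $D_n=O_P(m^{-\rho})$. Conditions (a) and (c) of Lemma 5.5 hold for both components, and so for their sum. Condition (b) holds because, for $|z|\le2v\log n$,
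$$mb\Lambda_n(z)\ge\frac{cmb^3}{v\log^4n}=\frac{c\,m^{1-1/\kappa-3\rho/2}}{\log^5n}.$$
As in the proof of Theorem 3.2, $\widehat f=\widehat g_n>0$ w.h.p.

Conversely, let $D_n=O_P(m^{-\rho})$ with $\rho>\frac23(1-1/\kappa)$. Lemma 5.4(i) gives $\omega_n=O(m^{-\rho})$. By Markov's inequality, $\ell=(2\omega_n)^{1/2}+1/n$ satisfies $P(|\zeta_n|\le\ell)\ge1/2$, and $P(\zeta_n>\tau)\le\omega_n$, for large $n$. For each $\epsilon>0$, the left side of (5.8) is therefore $O(m^{1-1/\kappa-3\rho/2})+o(1)$, which tends to zero. Lemma 5.8, with $\epsilon\to0$, gives $P(\mathcal M_n)\to0$. □

## References

[1] Z. Cai, Regression quantiles for time series, *Econometric Theory*, **18**(2002), 169-192.

[2] V. Chernozhukov, I. Fernández-Val, A. Galichon, Quantile and probability curves without crossing, *Econometrica*, **78**(2010), 1093-1125.

[3] S. Das, D.N. Politis, Nonparametric estimation of the conditional distribution at regression boundary points, *The American Statistician*, **74**(2020), 233-242.

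[4] P. Hall, On Kullback-Leibler loss and density estimation, *Annals of Statistics*, **15**(1987), 1491-1519.

[5] P. Hall, R.D. Murison, Correcting the negativity of high-order kernel density estimators, *Journal of Multivariate Analysis*, **47**(1993), 103-122.

[6] P. Hall, R.C.L. Wolff, Q. Yao, Methods for estimating a conditional distribution function, *Journal of the American Statistical Association*, **94**(1999), 154-163.

[7] B.E. Hansen, Nonparametric estimation of smooth conditional distributions, Working paper, University of Wisconsin, 2004.

[8] M. Hong, X. Xiong, Local polynomial double-smoothing estimation of a conditional distribution function with dependent, *Annals of Applied Mathematics*, **33**:4(2017), 364-378.

[9] M.R. Leadbetter, On extreme values in stationary sequences, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **28**(1974), 289-303.

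[10] H.Y. Liang, J. de Uña-Álvarez, M.C. Iglesias-Pérez, Local polynomial estimation of a conditional mean function with dependent truncated data, *Test*, **20**(2011), 653-677.

[11] E. Liebscher, Strong convergence of sums of α-mixing random variables with applications to density estimation, *Stochastic Processes and their Applications*, **65**(1996), 69-80.

[12] D. Lynden-Bell, A method of allowing for known observational selection in small samples applied to 3CR quasars, *Monthly Notices of the Royal Astronomical Society*, **155**(1971), 95-118.

[13] E. Ould-Saïd, M. Lemdani, Asymptotic properties of a nonparametric regression function estimator with randomly truncated data, *Annals of the Institute of Statistical Mathematics*, **58**(2006), 357-378.

[14] T. Westling, M.J. van der Laan, M. Carone, Correcting an estimator of a multivariate monotone function with isotonic regression, *Electronic Journal of Statistics*, **14**(2020), 3032-3069.

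[15] K.L. Xu, Nonparametric inference for conditional quantiles of time series, *Econometric Theory*, **29**(2013), 673-698.

[16] K. Yu, M.C. Jones, Local linear quantile regression, *Journal of the American Statistical Association*, **93**(1998), 228-237.
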